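\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\LID}{LID}
\DeclareMathOperator{\ID}{ID}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\tr}{tr}

\title{Local Intrinsic Dimensionality Signals Adaptive Perturbations\\ of Arbitrary Data Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local intrinsic dimensionality (LID) is used to detect adversarial samples on the premise that a perturbed point has a larger LID than the benign point it came from. Existing justifications either assume a manifold or Gaussian model, or do not compare the two points. In this paper, we make the comparison for every data distribution with bounded support, against an attacker who chooses the direction with full knowledge of the data and the detector. Each benign point carries a matrix $S$ whose trace is its intrinsic dimensionality. Averaged over scales, a perturbation of relative size $t$ in direction $v$ raises the dimensionality, measured with a Gaussian window, by at least $t^2/(1+t^2)-v^\top Sv$ and never lowers it, up to a vanishing error. The number of scales needed is linear in the intrinsic dimensionality, which is optimal, and does not depend on the ambient dimension. Conversely, an attack that does not raise the mean dimensionality is invisible to every detector of the same resolution. For piecewise smooth attacks of fixed size, we prove a sharp inequality for the limiting LID itself.
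\end{abstract}

\section{Introduction}
Small, deliberately chosen perturbations can change the decisions of machine learning models. One family of defenses tries to recognize the perturbed inputs, and local intrinsic dimensionality (LID) \cite{houle} is among the best known statistics for this purpose. Its use rests on the observation of Ma et al.\ \cite{ma} that a perturbed point $b$ tends to have a larger LID than the benign point $a$.

Weerasinghe et al.\ \cite{source} asked why this happens and how the effect depends on the size and direction of the perturbation. Their bounds on $\LID(b)$ are expressed through the distance distribution of $b$ itself and do not involve $\LID(a)$. The usual informal explanation is that $b$ has left the data manifold. It does not apply to data with full support, or with pieces of many dimensions interleaved at all scales. Such data can have points of \emph{lower} LID arbitrarily close to every benign point, and an adaptive attacker may aim for them.

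In this paper, we show that the effect needs no geometric model of the data. It is a general property of probability distributions, which can be summarized as
\[
\text{dimensionality at } b\ \gtrsim\ \text{dimensionality at } a+\Big(\frac{t^2}{1+t^2}-v^\top S(a)v\Big)_+ .
\]
Here $v$ is the direction of the perturbation and $t$ measures its size relative to the neighborhood radius. The matrix $S(a)$ takes the place of the projection onto a tangent space. Its trace is the dimensionality at $a$, so only a few orthogonal directions can make $v^\top S(a)v$ large.

We make three main contributions. First, we prove this inequality on average over scales, for all directions simultaneously, with constants independent of the ambient dimension (Theorem~\ref{thm:main}). The number of scales it requires has the optimal order (Proposition~\ref{prop:lower}). Second, we show that LID is a universal signal: if any detector of the same resolution can notice an attack, then the attack raises the mean dimensionality (Theorem~\ref{thm:converse}). Third, for piecewise smooth attacks of fixed size, we prove that $\LID(b)\ge\LID(a)$ almost everywhere. The inequality is strict unless the direction lies in a subspace of dimension at most $\LID(a)$ (Theorem~\ref{thm:limit}).

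\section{Literature Review}
\subsection{Theory of Local Intrinsic Dimensionality}
Houle \cite{houle} defines LID as the growth rate of the distribution of distances from a point, and Amsaleg et al.\ \cite{ams15} estimate it from nearest neighbors. More recent estimators replace the ball around the point with a Gaussian window and are computed by diffusion models \cite{kamkari,leung}. We use the version of Yeats et al.\ \cite{yeats}, the normalized denoising error. They also introduce the error matrix that we call $S_\rho$. These works justify their estimators for data on or near manifolds.

The link between denoising error and information is due to Guo, Shamai and Verd\'u \cite{gsv}. Verd\'u \cite{verdu} extended it to mismatched denoisers, Kong et al.\ \cite{kong} state a pointwise form, and Wu and Verd\'u \cite{wu} relate it to dimension. Averaging over scales is a standard method in fractal geometry \cite{hs}. The exceptional subspace of Theorem~\ref{thm:limit} is akin to the saturated subspaces of Hochman \cite{hochman} and to the decomposability bundle of Alberti and Marchese \cite{am}.

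\subsection{Applications of LID to Adversarial Machine Learning}
Ma et al.\ \cite{ma} introduced LID as a detection feature, and Athalye et al.\ \cite{athalye} showed that the resulting detector can be evaded. Amsaleg et al.\ \cite{ams21} proved that a high LID makes neighbor ranks easy to change, which concerns vulnerability rather than detection. Zhang et al.\ \cite{zhang} detect attacks by averaging diffusion scores over noise levels, with an analysis for Gaussian data. Hasanebrahimi et al.\ \cite{geodetect} justify LID and other geometric scores for Gaussian embeddings close to a manifold.

The closest work in its aim is \cite{source}. To our knowledge, no earlier result bounds the increase of LID without a model of the data, or does so for all attack directions at once. Our proof borrows three devices: the integration by parts behind the Stam--Blachman and van Trees inequalities \cite{blachman,gill}, the Gaussian blurring of a direction from PAC-Bayes margin bounds \cite{langford}, and decorrelation by Gaussian observations from stochastic localization \cite{eam}.

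\section{Theoretical Overview of LID}
Throughout, $\mu$ is an arbitrary Borel probability measure on $\R^D$ with bounded support, $|\cdot|$ is the Euclidean norm, and $Z$ is a standard Gaussian vector. We write $\MI$ for mutual information.

\begin{definition}[Local Intrinsic Dimensionality]
Let $F_x(r)=\mu\{x':|x'-x|\le r\}$. We write $\underline{\LID}(x)$ and $\overline{\LID}(x)$ for the lower and upper limits of $\ln F_x(r)/\ln r$ as $r\to0$, and $\LID(x)$ when they agree. Outside the support of $\mu$ the value is $+\infty$.
\end{definition}

Houle's definition is $\lim_{r\to0}rF_x'(r)/F_x(r)$. Whenever that limit exists, integration shows that it equals $\LID(x)$. A limit at radius zero cannot reflect the size of a perturbation, so we also need the dimensionality at a positive radius.

\begin{definition}[Dimensionality at radius $\rho$ \cite{yeats}]
Let $m_\rho(y)=\E[X\mid X+\rho Z=y]$, where $X\sim\mu$, be the optimal denoiser of the benign data. For any $x\in\R^D$, put
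\[
\eps_\rho(x)=\frac{m_\rho(x+\rho Z)-x}{\rho},\qquad
S_\rho(x)=\E_Z\big[\eps_\rho(x)\eps_\rho(x)^\top\big],\qquad
\ID_\rho(x)=\tr S_\rho(x).
\]
\end{definition}

For example, at an interior point of a uniformly filled $k$-dimensional cube, $S_\rho$ tends to the projection onto the tangent space and $\ID_\rho$ tends to $k$. In general, $\ID_\rho$ is the Gaussian-window counterpart of $\rho F_x'(\rho)/F_x(\rho)$. Its average over scales recovers LID at every point, benign or not.

\begin{lemma}[Representation]\label{lem:rep}
Let $L_r(x)=\KL\big(\mathcal N(x,r^2I)\,\|\,\mu*\mathcal N(0,r^2I)\big)$. For every $x\in\R^D$,
\begin{equation}\label{eq:rep}
L_r(x)=\int_r^\infty \ID_\rho(x)\,\frac{d\rho}{\rho}.
\end{equation}
The lower and upper limits of $L_r(x)/\ln(1/r)$ as $r\to0$ are $\underline{\LID}(x)$ and $\overline{\LID}(x)$.
\end{lemma}

\begin{proof}
The pointwise I-MMSE relation \cite{kong} states that the derivative of $L_\rho(x)$ with respect to $\rho^{-2}$ is $\frac12\E|m_\rho(x+\rho Z)-x|^2$. Since $L_\rho(x)\to0$ as $\rho\to\infty$, this gives \eqref{eq:rep}. Next,
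\begin{equation}\label{eq:L}
L_r(x)=-\E\ln\int\exp\Big(-\frac{|x-x'|^2}{2r^2}-\frac{\langle Z,x-x'\rangle}{r}\Big)d\mu(x').
\end{equation}
Restricting the integral to $|x-x'|\le r$ and using Jensen's inequality in $x'$ gives $L_r(x)\le\frac12-\ln F_x(r)$. For a lower bound, write the exponent as $\frac12|Z|^2-\frac12|Z+(x-x')/r|^2$. Jensen's inequality in $Z$ and the bound $\E e^{-|Z+y|^2/2}\le e^{-|y|^2/4}$ give, for $0<\eta<1$,
\[
L_r(x)\ge-D/2-\ln\big(F_x(r^{1-\eta})+\exp(-r^{-2\eta}/4)\big).
\]
Divide both bounds by $\ln(1/r)$, and let $r\to0$ and then $\eta\to0$.
\end{proof}

\section{Adversarial Perturbations and LID}
\subsection{Problem Setup and Notation}
As in the experiments of \cite{source}, the attacker chooses a direction and the size of the perturbation is then varied. The direction is any unit vector $v$. It may depend on the benign point $a$, on $\mu$, on the classifier and on the design of the detector. At radius $\rho$ we examine the perturbed point
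\[
b=a+\tau\rho v .
\]
The relative size $\tau\in[0,T]$ is independent of $a$ and $v$. Its density $f$ is absolutely continuous on $\R$ and has finite Fisher information. We put
\[
t=\Big(\int \frac{(f')^2}{f}\Big)^{-1/2},\qquad \kappa=\frac{t^2}{1+t^2}.
\]
Scaling $\tau$ scales $t$ by the same factor. For example, $f(\tau)=\frac2T\sin^2(\pi\tau/T)$ gives $t=T/2\pi$.

The radius ranges over a window $[r,R]$, and $N=\ln(R/r)$ is the \emph{number of scales}. The attacker knows $f$ and the window, but uses the same $v$ for all $\rho$ and $\tau$. Table~\ref{tab:notation} defines the averaged quantities.

\begin{table}[h]
\centering
\caption{Summary of the notation.}\label{tab:notation}
\begin{tabular}{l|l}
\hline
$\Av\phi=\frac1N\int_r^R\phi(\rho)\,d\rho/\rho$ & Average over scales.\\
$\bar S(a)=\Av S_\rho(a)$ & Averaged error matrix, with trace $\Av\ID_\rho(a)$.\\
$\sigma(a,v)=v^\top\bar S(a)v$ & Tangential share of the direction $v$.\\
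$\Gain(a,v)=\Av\E_\tau[\ID_\rho(a+\tau\rho v)-\ID_\rho(a)]$ & Increase in dimensionality.\\
\hline
\end{tabular}
\end{table}

\subsection{Three Lemmas}
We handle adaptivity by giving a denoiser some information about the attack. In the next two lemmas, $a$ has a law $\nu$ with $\KL(\nu\|\mu)<\infty$, and $U$ is a random variable jointly distributed with $a$. With $Z$ independent of $(a,U)$, set
\[
Y_\rho=a+\rho Z,\quad m^*_\rho=\E[a\mid Y_\rho,U],\quad
\eps^*_\rho=\frac{m_\rho^*-a}{\rho},\quad
\Delta(\rho)=\E|\eps_\rho(a)-\eps^*_\rho|^2 .
\]
The unstarred quantities always refer to $\mu$. The first lemma is a conditional form of the identity in \cite{verdu}.

\begin{lemma}\label{lem:side}
We have $\E|\eps_\rho^*|^2=\E\ID_\rho(a)-\Delta(\rho)$. Moreover, for every $r>0$,
\[
\MI(a;Y_r\mid U)=\int_r^\infty\E|\eps^*_\rho|^2\frac{d\rho}\rho,\qquad
\int_r^\infty\Delta(\rho)\frac{d\rho}{\rho}\le\KL(\nu\|\mu)+\MI(a;U).
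\]
\end{lemma}

\begin{proof}
The difference $\eps_\rho(a)-\eps_\rho^*$ is a function of $(Y_\rho,U)$, so it is orthogonal to $\eps^*_\rho$. This is the first claim. The second is \eqref{eq:rep} for the conditional law $\nu_U$ of $a$, averaged over $(a,U)$. Hence the last integral equals
\[
\E L_r(a)-\MI(a;Y_r\mid U)=\E\KL\big(\nu_U*\mathcal N(0,r^2I)\,\|\,\mu*\mathcal N(0,r^2I)\big).
\]
By data processing, this is at most $\E\KL(\nu_U\|\mu)=\KL(\nu\|\mu)+\MI(a;U)$.
\end{proof}

The next lemma shows that a single choice made by the attacker cannot be correlated with the denoising error at many scales.

\begin{lemma}\label{lem:decor}
Suppose that $N\ge1$ and $\E|\eps_\rho^*|^2\le d$ on $[r,R]$. Let $M=M(a)$ be a matrix with $D$ columns and Frobenius norm $\|M\|\le1$. Then
\[
\Av\E\big|\E[M\eps^*_\rho\mid Y_\rho,U]\big|\le4\sqrt{d/N}.
\]
\end{lemma}

\begin{proof}
Write $\E_\rho$ for expectation given $(Y_\rho,U)$. Let $M_\rho=\E_\rho M$, $V(\rho)=\E\|M-M_\rho\|^2$ and $\chi(\rho)=\E|\E_\rho M\eps_\rho^*|$. Realize $Y_\rho$ as $Y_{\rho/2}$ plus independent noise. The law of total covariance gives
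\[
\E_\rho\big[M(a-m_\rho^*)\big]=\E_\rho\E_{\rho/2}\big[M(a-m^*_{\rho/2})\big]
+\E_\rho\big[(M_{\rho/2}-M_\rho)(m^*_{\rho/2}-m^*_\rho)\big].
\]
The two increments have second moments $V(\rho)-V(\rho/2)$ and at most $d\rho^2$, respectively. Therefore
\[
\chi(\rho)\le\tfrac12\chi(\rho/2)+\sqrt{d\,(V(\rho)-V(\rho/2))}.
\]
Since $V$ is nondecreasing with values in $[0,1]$, we have $\int(V(\rho)-V(\rho/2))\,d\rho/\rho\le\ln2$. Integrate the recursion over $[2r,R]$, and use $\chi\le\sqrt d$ on $[r,2r]$. By Cauchy--Schwarz,
\[
N\Av\chi\le\sqrt d\ln2+\tfrac12N\Av\chi+\sqrt{dN\ln2},
\]
which implies the claim.
\end{proof}

The last lemma is the source of the increase in dimensionality.

\begin{lemma}\label{lem:score}
Fix $a$, $v$ and $\rho$, and let $Z$ be independent of $\tau$. Put $\xi=\langle Z,v\rangle+f'(\tau)/f(\tau)$. Then $\E\xi^2=1/\kappa$ and $\E[\xi\langle\eps_\rho(b),v\rangle]=1$.
\end{lemma}

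\begin{proof}
The two terms of $\xi$ are independent and centered, with variances $1$ and $t^{-2}$. Let $\phi$ be smooth and bounded with bounded gradient, and evaluate it at $a+\tau\rho v+\rho Z$. Integration by parts in $Z$ and in $\tau$ gives
\[
\E[\langle Z,v\rangle\phi]=\rho\,\E\partial_v\phi=-\E[(f'/f)(\tau)\,\phi].
\]
Thus $\E[\xi\phi]=0$, and this extends to all bounded measurable $\phi$. Taking $\phi=\langle m_\rho-a,v\rangle/\rho$ leaves $\E[\xi\langle\eps_\rho(b),v\rangle]=-\E[\xi\tau]=-\int\tau f'(\tau)\,d\tau=1$.
\end{proof}

\section{Theoretical Bounds on LID}
Define
\[
\Gamma_t(\sigma)=\max\big\{\kappa-\sigma,\ \kappa(1-\sqrt\sigma)_+^2\big\}.
\]
This function is nonnegative. For $\sigma<1$ it is positive, increases with the perturbation size $t$, and tends to $1-\sigma$ as $t\to\infty$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\mu$ be any distribution with bounded support, in any dimension. Let $N\ge d\ge1$, and put $\eta=C_0(1+T)^2(d/N)^{1/8}$.
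\begin{enumerate}
\item[(i)] Outside a set of $\mu$-probability at most $e^{-\sqrt{dN}}$, every point $a$ with $\ID_\rho(a)\le d$ for all $\rho\in[r,R]$ satisfies
\begin{equation}\label{eq:main}
\Gain(a,v)\ \ge\ \Gamma_t\big(\sigma(a,v)\big)-\eta\qquad\text{for all unit vectors }v.
\end{equation}
\item[(ii)] Let $a\sim\nu$, where $\KL(\nu\|\mu)\le\sqrt{dN}$ and $\E\ID_\rho(a)\le d$ for all $\rho\in[r,R]$. Then every Borel attack $v=v(a)$ satisfies $\E\Gain(a,v)\ge\E\,\Gamma_t(\sigma(a,v))-\eta$.
\end{enumerate}
\end{theorem}

The hypotheses on $\nu$ in (ii) always hold for $\nu=\mu$ and $d=D$, because the optimal denoiser is at least as good as the identity map.

\begin{proof}
We first prove (ii). The letter $C$ denotes absolute constants. Put
\[
\omega=\sqrt{d/N},\qquad \theta=\omega/(2d)\le\tfrac12,\qquad c=\sqrt{1-\theta}.
\]
Let $\lambda=\lambda(a)$ be $1$ if $\Gamma_t(\sigma(a,v))=\kappa-\sigma(a,v)$, and $0$ otherwise. Neither $v$ nor $\lambda$ depends on the radius.

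\medskip\noindent\textbf{Step 1: Revealing a blurred direction.}
The direction $v$ may carry unlimited information about $a$, so we reveal only a noisy copy. Let $Z_1,Z_2,Z_3$ be standard Gaussian vectors, independent of each other and of $(a,\tau)$. Put
\[
U=v+\frac{\sqrt\theta}{T}Z_2,\qquad Y_s=a+sZ_1,
\]
and define $m_s^*$, $\eps^*_s$, $\eps_s(a)$ and $\Delta(s)$ from these variables. Comparing the law of $U$ given $a$ with $\mathcal N(0,\theta T^{-2}I)$ shows that $\MI(a;U)\le T^2/(2\theta)$.

Let $\chi(s)$ be the sum of $\E|\E[M\eps^*_s\mid Y_s,U]|$ over the three matrices $M=v^\top$, $\lambda v^\top$ and $\lambda vv^\top$. Lemmas~\ref{lem:side} and~\ref{lem:decor} give
\begin{equation}\label{eq:small}
\Av\Delta\le(1+T^2)\,\omega,\qquad \Av\chi\le12\,\omega .
\end{equation}

\medskip\noindent\textbf{Step 2: Absorbing the blur in the Gaussian window.}
Fix $s\in[r,cR]$, put $\rho=s/c$, and abbreviate $\Delta=\Delta(s)$ and $\chi=\chi(s)$. Define
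\[
Z=cZ_1+\sqrt\theta\,\frac\tau T Z_2+\sqrt{\theta(1-\tau^2/T^2)}\,Z_3 .
\]
Given $(a,\tau)$, this vector is standard Gaussian, so we may use it to compute $\eps_\rho(b)$. By construction,
\[
b+\rho Z=Y_s+\rho\tau U+\rho\sqrt{\theta(1-\tau^2/T^2)}\,Z_3 .
\]
The noisy query is therefore a function of $(Y_s,U,\tau,Z_3)$, and the pair $(\tau,Z_3)$ is independent of $(a,Y_s,U)$. Write
\[
\eps_\rho(b)=u+h-\tau v,\qquad u=c\,\eps_s^*,\qquad h=\frac{m_\rho(b+\rho Z)-m_s^*}{\rho}.
\]
Here $h$ is a function of $(Y_s,U,\tau,Z_3)$, and $u$ has conditional mean zero given these variables. Set
\[
x=\langle u,v\rangle,\qquad g=\langle h,v\rangle-\tau,\qquad Q=\E|h-\tau v|^2\ge\E g^2 .
\]
Since $\E\langle u,h\rangle=0$ and $|\E x|\le\chi$, Lemma~\ref{lem:side} gives
\begin{equation}\label{eq:pyth}
\E\ID_\rho(b)=\E|u|^2-2\,\E\tau\,\E x+Q\ \ge\ \E\ID_s(a)+Q-\Delta-\theta d-2T\chi .
\end{equation}

\medskip\noindent\textbf{Step 3: A lower bound for $Q$.}
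Let $\sigma_s=v^\top S_s(a)v$ and
\[
H_s=\lambda(\kappa-\sigma_s)+(1-\lambda)\kappa(1-\sqrt{\sigma_s})_+^2 .
\]
We claim that
\begin{equation}\label{eq:Q}
Q\ge\E H_s-C(1+T)\big(\chi^{1/4}+\Delta^{1/2}\big).
\end{equation}
As $H_s\le1$, we may assume that $Q,\chi,\Delta\le1$. Lemma~\ref{lem:score} says that
\begin{equation}\label{eq:xi}
\E[\xi(g+x)\mid a]=1,\qquad\E[\xi^2\mid a]=1/\kappa.
\end{equation}
The term $f'(\tau)/f(\tau)$ is centered and independent of $(a,Y_s,U)$. When $\xi$ is integrated against a function of $(a,Y_s,U)$, such as $x$, it can therefore be replaced by $\langle Z,v\rangle$.

\smallskip\noindent\emph{Points with $\lambda=0$.}
By this observation and the triangle inequality in $L^2$,
\[
\E[\xi x\mid a]\le\E[x^2\mid a]^{1/2}\le\sqrt{\sigma_s}+\E\big[|\eps_s(a)-\eps_s^*|^2\mid a\big]^{1/2}.
\]
By \eqref{eq:xi} and Cauchy--Schwarz, $\E[g^2\mid a]\ge\kappa(1-\E[\xi x\mid a])_+^2$. The function $z\mapsto(1-z)_+^2$ is nonincreasing, and it is $2$-Lipschitz for $z\ge0$. Hence
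\begin{equation}\label{eq:case0}
\E(1-\lambda)g^2\ge\E(1-\lambda)H_s-2\Delta^{1/2}.
\end{equation}

\smallskip\noindent\emph{Points with $\lambda=1$.}
We show that
\begin{equation}\label{eq:case1}
\E\lambda g^2\ge\E\lambda(\kappa-\sigma_s)-3\Delta^{1/2}-C(1+T)\chi^{1/4}.
\end{equation}
This is trivial if $\E\lambda\sigma_s>1$. Otherwise, the inequality $(\E\lambda x^2)^{1/2}\le(\E\lambda\sigma_s)^{1/2}+\Delta^{1/2}$ gives
\begin{equation}\label{eq:x}
\E\lambda x^2\le\E\lambda\sigma_s+3\Delta^{1/2}\le4.
\end{equation}
Let $y=\E[\lambda xv\mid Y_s,U]$ and $A=\{|y|\le1\}$. Since $\E|y|\le\chi$, we have $\Pr(A^c)\le\chi$ and $\E|y|^2\mathbf 1_A\le\chi$. Also $\E|h|^2\le(1+T)^2$, because $Q\le1$. It follows that
\begin{equation}\label{eq:cross}
|\E\lambda gx\mathbf 1_A|=\big|\E\langle h,y\rangle\mathbf 1_A-\E\tau\,\E\lambda x\mathbf 1_A\big|\le(1+T)\chi^{1/2}+T\chi .
\end{equation}
Put $q=g+x\mathbf 1_A$. By \eqref{eq:xi}, \eqref{eq:x} and H\"older's inequality with exponents $4,2,4$,
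\[
\E\lambda\xi q=\E\lambda-\E\big[\langle Z,v\rangle\,\lambda x\,\mathbf 1_{A^c}\big]\ge\E\lambda-3\chi^{1/4}.
\]
The inequality $q^2\ge2\kappa\xi q-\kappa^2\xi^2$ now yields $\E\lambda q^2\ge\kappa\E\lambda-6\chi^{1/4}$. Finally, $g^2\ge q^2-x^2-2gx\mathbf 1_A$. Together with \eqref{eq:x} and \eqref{eq:cross}, this proves \eqref{eq:case1}. Adding \eqref{eq:case0} gives \eqref{eq:Q}.

\medskip\noindent\textbf{Step 4: Averaging over scales.}
Insert \eqref{eq:Q} into \eqref{eq:pyth} and integrate over $s\in[r,cR]$. On the left, the omitted radii $\rho\in[r,r/c]$ contribute a nonnegative amount. On the right, the omitted interval $[cR,R]$ has logarithmic length at most $\theta$, and on it $\E\ID_s(a)+\E H_s\le d+1$. By \eqref{eq:small} and Jensen's inequality,
\[
\E\Gain(a,v)\ge\E\Av H_s-C(1+T)^2\omega^{1/4}.
\]
Both $\kappa-\sigma$ and $\kappa(1-\sqrt\sigma)_+^2$ are convex in $\sigma$, and $\Av\sigma_s=\sigma(a,v)$. The choice of $\lambda$ thus gives $\Av H_s\ge\Gamma_t(\sigma(a,v))$. This proves (ii).

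\medskip\noindent\textbf{Step 5: All directions at once.}
Let $B$ be the set of points $a$ that satisfy $\ID_\rho(a)\le d$ on $[r,R]$ but violate \eqref{eq:main} for some $v$. Both sides of \eqref{eq:main} are continuous in $(a,v)$. Hence $B$ is Borel, and on $B$ we can let $v(a)$ be the first violating direction in a fixed dense sequence. If $\mu(B)>e^{-\sqrt{dN}}$, then $\nu=\mu(\cdot\mid B)$ satisfies the hypotheses of (ii), since $\KL(\nu\|\mu)=-\ln\mu(B)$. The attack $v(a)$ then contradicts (ii).
\end{proof}

For a point as in (i), $\bar S(a)$ has at most $d/\beta$ eigenvalues above any $\beta>0$. Every direction orthogonal to their eigenvectors raises the dimensionality by at least $\kappa-\beta-\eta$, and no direction at all lowers it by more than $\eta$.

At the perturbed point, the proof uses only that $m_\rho$ is bounded and measurable. Part (ii) with $\nu=\mu$ therefore also holds when the gain is computed with any bounded trained denoiser. The only further loss is the scale average of its normalized excess error on benign data. Nothing is assumed about its accuracy away from the data.

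\subsection{A Converse Bound for the Remaining Directions}
Theorem~\ref{thm:main} promises no increase in directions with $\sigma\ge1$. We now show that no other statistic would do better there. For $a\sim\mu$ and an attack $v(a)$, let
\[
\alpha=\Av\TV\big(\mathrm{law}(b+\rho Z),\ \mathrm{law}(a+\rho Z)\big),
\]
where $\TV$ is the total variation distance. This is the largest possible gap between detection rate and false alarm rate for a detector that sees the query at resolution $\rho$. The detector may know $\mu$, $\rho$ and the attack algorithm.

\begin{theorem}\label{thm:converse}
For every $\eta>0$ there is $N_0=N_0(D,T,\eta)$ such that, for $N\ge N_0$, every $\mu$ and every Borel attack $v(a)$ satisfy
\[
\E\Gain(a,v)\ \ge\ \frac{4\kappa}{T^4}\,\alpha^4-\eta .
\]
\end{theorem}

\begin{proof}
Let $\bar\sigma=\E\sigma(a,v)$ and $\gamma=(1-\sqrt{\bar\sigma})_+$. Theorem~\ref{thm:main}(ii) with $d=D$ and Jensen's inequality give
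\begin{equation}\label{eq:gamma}
\E\Gain(a,v)\ge\kappa\gamma^2-C_0(1+T)^2(D/N)^{1/8}.
\end{equation}
It remains to bound $\alpha$ in terms of $\gamma$. Take a $\zeta$-net of the unit sphere with $n_\zeta$ points, and let $U$ be a net point nearest to $v(a)$. Then $\MI(a;U)\le\ln n_\zeta$. Replacing $v$ by $U$ changes the law of $b+\rho Z$ by at most $T\zeta/2$ in total variation.

Let $p$ be the density of $Y_\rho$ given $U$, and put $\psi=\E[Z\mid Y_\rho,U]=Z-\eps^*_\rho$. Then $\rho\nabla\ln p(Y_\rho)=-\psi$. Translating $p$ by $\tau\rho U$ changes it by at most $\frac12\tau\rho\int|\partial_Up|$ in total variation. Hence
\[
\alpha\le\tfrac T2\big(\zeta+\Av\E|\langle\psi,U\rangle|\big).
\]
Let $X=(\Av\E\langle\eps^*_\rho,U\rangle^2)^{1/2}$. By orthogonality, $\Av\E\langle\psi,U\rangle^2=1-X^2\le2(1-X)$. The triangle inequality and Lemma~\ref{lem:side} give $X\ge\sqrt{\bar\sigma}-\zeta\sqrt D-\sqrt{(\ln n_\zeta)/N}$. Therefore
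\[
\alpha\le\frac T2\Big(\zeta+\sqrt2\,\big(\gamma+\zeta\sqrt D+\sqrt{(\ln n_\zeta)/N}\big)^{1/2}\Big).
\]
Choosing $\zeta$ small and then $N$ large gives $\gamma^2\ge4\alpha^4/T^4-\eta/2$. The theorem follows from \eqref{eq:gamma}.
\end{proof}

\subsection{Additional Bounds for Perturbations of Fixed Size}
We now turn to the setting of \cite{source}, in which $b=a+\delta v(a)$ is fixed and the radius tends to zero. Let $v$ be a $C^1$ field of unit vectors on an open set, with Jacobian $\nabla v$. For each $a$, the matrix $J=I+\delta\nabla v(a)$ is invertible for all but finitely many $\delta$. Put
\[
w=w(a,\delta)=\frac{J^{-1}v(a)}{|J^{-1}v(a)|}.
\]
Thus $w\to v(a)$ as $\delta\to0$, and $w=v(a)$ if the field is constant. For integers $N$, let $\bar S_N(a)$ be the matrix $\bar S(a)$ for the window $[e^{-N},1]$.

\begin{theorem}\label{thm:limit}
For $\mu$-almost every $a$ at which $\LID(a)$ exists, the sequence $\bar S_N(a)$ is bounded, and each of its limit points $S(a)$ satisfies
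\[
0\preceq S(a)\preceq I,\qquad \tr S(a)=\LID(a).
\]
For every field $v$ as above, $\mu$-almost every such $a$ in its domain, and Lebesgue-almost every $\delta$,
\begin{equation}\label{eq:limit}
\underline{\LID}(b)\ge\LID(a),\qquad
\overline{\LID}(b)\ge\LID(a)+1-w^\top S(a)w .
\end{equation}
In particular, the subspace $V(a)=\ker(I-S(a))$ has dimension at most $\LID(a)$ and does not depend on the attack. If $v(a)\notin V(a)$, then $\overline{\LID}(b)>\LID(a)$ for almost every $\delta$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The matrix $S(a)$.}
Fix a unit vector $z$ and $\eta>0$. Suppose that the event $\{z^\top\bar S_N(a)z>(1+\eta)^2\}$ has probability $e^{-K}>0$, and let $\nu$ be $\mu$ conditioned on it. Apply Lemma~\ref{lem:side} with constant $U$. Since $\E\langle\eps^*_\rho,z\rangle^2\le1$, the triangle inequality gives $1+\eta\le1+\sqrt{K/N}$. The event thus has probability at most $e^{-\eta^2N}$.

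Apply the Borel--Cantelli lemma for rational $\eta$ and a countable dense set of $z$ containing an orthonormal basis. It follows that $\limsup_N\|\bar S_N(a)\|_{\rm op}\le1$ almost surely. The trace identity follows from Lemma~\ref{lem:rep}.

\medskip\noindent\textbf{Step 2: The perturbed point determines $a$ up to one direction.}
Fix $0<\eta<1$ and a pair $(a_0,\delta_0)$ at which $J=J_0$ is invertible. Put $w_0=w(a_0,\delta_0)$ and $\ell=|J_0^{-1}v(a_0)|>0$. In the rest of the proof, $C$ may depend on everything except $N$.

On a small product $P=P_1\times P_2$ of a ball and an interval around $(a_0,\delta_0)$, any two pairs $(a,\delta)$ and $(a',\delta')$ satisfy
\[
\big|J_0^{-1}(b-b')-(a-a')-\ell(\delta-\delta')w_0\big|\le\zeta\big(|a-a'|+|\delta-\delta'|\big),
\]
where $\zeta\le\min(1,\ell/2)$ is as small as we please. This first gives $|\delta-\delta'|\le(4/\ell)|a-a'|+C|b-b'|$. Projecting onto $w_0^\perp$ and taking $\zeta$ small then gives
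\begin{equation}\label{eq:chord}
|a-a'|^2\le(1+\eta)\langle a-a',w_0\rangle^2+C|b-b'|^2 .
\end{equation}
We also take $P$ so small that $|w-w_0|\le\eta$ on it.

\medskip\noindent\textbf{Step 3: An information inequality.}
Let $r=e^{-N}$, and let $B_N\subset P$ be the set where
\begin{equation}\label{eq:bad}
L_r(b)<L_r(a)+N\big(1-\eta-(1+\eta)\,w_0^\top\bar S_N(a)w_0\big).
\end{equation}
Suppose that $B_N$ has probability $e^{-K}>0$ under $\mu\times\mathrm{Unif}(P_2)$, and draw $(a,\delta)$ from this measure conditioned on $B_N$. Let $U=b+rZ'$, with $Z'$ an independent standard Gaussian vector. The variational formula for mutual information and the chain rule give
\begin{equation}\label{eq:chain}
\E L_r(b)\ge\MI(b;U)=\MI(a;U)+\MI(\delta;U\mid a)
\ge\MI(a;Y_r)+\MI(\delta;U\mid a)-\MI(a;Y_r\mid U).
\end{equation}
We bound the last three terms in turn.

The law of $a$ has relative entropy at most $K$ with respect to $\mu$. Lemma~\ref{lem:side} without side information thus gives $\MI(a;Y_r)\ge\E L_r(a)-K$.

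By the chain rule for relative entropy, the differential entropy of $\delta$ given $a$ is at least $\ln|P_2|-K$. Given $a$, the variable $\langle U-a,v(a)\rangle$ is $\delta$ plus independent $\mathcal N(0,r^2)$ noise. Adding noise does not decrease entropy, so $\MI(\delta;U\mid a)\ge N-K-C$.

For the third term, apply \eqref{eq:chord} to two conditionally independent copies of $(a,\delta)$ given $(Y_\rho,U)$. After taking expectations and halving, the three squares become mean conditional variances. Those on the right are bounded by the errors of the estimators $\langle m_\rho(Y_\rho),w_0\rangle$ and $U$. Hence
\[
\E|\eps_\rho^*|^2\le(1+\eta)\,\E\,w_0^\top S_\rho(a)w_0+CDr^2/\rho^2 .
\]
For $\rho\ge1$ we use $\E|\eps^*_\rho|^2\le C/\rho^2$ instead. Lemma~\ref{lem:side} gives
\[
\MI(a;Y_r\mid U)\le(1+\eta)N\,\E\,w_0^\top\bar S_N(a)w_0+C.
\]

Inserting the three bounds into \eqref{eq:chain} and comparing with \eqref{eq:bad}, we obtain $\eta N\le2K+C$. So $B_N$ has probability at most $Ce^{-\eta N/2}$.

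\medskip\noindent\textbf{Step 4: Passing to the limit.}
Almost every pair in $P$ lies in only finitely many $B_N$. Countably many sets $P$ cover all pairs with invertible $J$. Letting $\eta\to0$ along a sequence and using Step 1, we find that almost everywhere
\[
\liminf_{N\to\infty}\Big[\frac{L_{e^{-N}}(b)-L_{e^{-N}}(a)}{N}-1+w^\top\bar S_N(a)w\Big]\ge0 .
\]
Since $L_r$ is monotone in $r$, the limits in Lemma~\ref{lem:rep} can be taken along $r=e^{-N}$. With Step 1, this proves both parts of \eqref{eq:limit}.

Finally, $w^\top S(a)w<1$ unless $w\in V(a)$. The vector $w$ is parallel to $\operatorname{adj}(I+\delta\nabla v(a))\,v(a)$, which is a polynomial in $\delta$ with value $v(a)$ at $\delta=0$. If $v(a)\notin V(a)$, then $w\in V(a)$ for only finitely many $\delta$.
\end{proof}

Because the exceptional sets are null, Theorem~\ref{thm:limit} extends to any attack that agrees at each point with one of countably many $C^1$ fields. This includes the fast gradient sign method and the normalized gradient of a smooth loss of a ReLU network.

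\section{Examples and Discussion}
In this section, we examine which features of the bounds are necessary.

The gain in \eqref{eq:limit} cannot be improved. On the real line, let $\mu$ be an equal mixture of the uniform law on $[-1,2]$ and the natural measure on a self-similar Cantor set in $[0,1]$ of dimension $\sigma\in(0,1)$. At a point $a$ of the Cantor set, $S(a)=\LID(a)=\sigma$. For almost every $\delta\in(0,1)$, the point $b=a+\delta$ lies outside that set, so $\LID(b)=1$ and equality holds.

The average over scales in Theorem~\ref{thm:main} is needed only because the attacker adapts. For a universal perturbation, which uses one direction for all points, the Stam--Blachman argument \cite{blachman} works at each radius.

\begin{proposition}
Let $a\sim\mu$, fix $v$ and $\rho$, and put $j=1-\E\,v^\top S_\rho(a)v$. Then $j\ge0$ and
\[
\E\ID_\rho(b)\ge\E\ID_\rho(a)+\frac{t^2j^2}{1+t^2j}.
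\]
\end{proposition}

\begin{proof}
Use the same $Z$ at $a$ and $b$. Since $\eps_\rho(a)=Z-\E[Z\mid Y_\rho]$, we have $j=\E\langle\E[Z\mid Y_\rho],v\rangle^2\ge0$. The difference $\eps_\rho(b)-\eps_\rho(a)$ is a function of $(Y_\rho,\tau)$ and is therefore orthogonal to $\eps_\rho(a)$. By Lemma~\ref{lem:score}, its component $g$ along $v$ satisfies $\E\xi g=j$. Here $\xi$ can be replaced by $\E[\xi\mid Y_\rho,\tau]$, whose second moment is $j+t^{-2}$. Thus $\E g^2\ge j^2/(j+t^{-2})$.
\end{proof}

An adaptive attacker, in contrast, can defeat a number of scales proportional to $d$. The requirement in Theorem~\ref{thm:main} that $N/d$ be large therefore has the right order.

\begin{proposition}\label{prop:lower}
For each $f$ there is a constant $K$ such that, for every large integer $N$, some distribution has the following property. At every point $a$ of its support, $\ID_\rho(a)\le KN$ for all $\rho$, and some direction $v$ has $\Gain(a,v)\le-1$ on the window $[e^{-N},1]$.
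\end{proposition}

\begin{proof}
Take independent coordinates $a_{l,i}$, uniform on $\{\pm e^{-l}\}$, for $1\le l\le N$ and $1\le i\le n$. Let $v_{l,i}=-\operatorname{sign}(a_{l,i})/\sqrt{nN}$. The denoiser acts coordinatewise, so
\[
\ID_\rho(a+\tau\rho v)=n\sum_{l=1}^N\Phi\big(\tau/\sqrt{nN},\,e^l\rho\big).
\]
Here $\Phi(y,\rho)$ is the value of $\ID_\rho(1-\rho y)$ for the uniform law on $\{\pm1\}$. With $\varphi$ the standard normal density,
\[
\Phi(y,\rho)=\int(q_\rho(z)+y)^2\varphi(z+y)\,dz,\qquad
q_\rho(z)=\frac{\tanh(\rho^{-2}+z/\rho)-1}{\rho}.
\]
We have $|q_\rho|\le2/\rho$ everywhere, and $|q_\rho(z)|\le(2/\rho)e^{-1/\rho^2}$ for $z\ge-1/(2\rho)$. In particular, $|q_\rho(z)|\le1+4|z|$. These bounds give
\[
\Phi(0,\rho)+|\partial_y\Phi(0,\rho)|\le C\min(\rho,1/\rho),\qquad
|\partial_y^2\Phi(y,\rho)|\le C\quad(0\le y\le1).
\]
The first of them implies $\ID_\rho(a)\le Cn$.

Differentiating \eqref{eq:rep} and \eqref{eq:L} at $x=1$ for the two-point law gives
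\[
-\int_r^\infty\partial_y\Phi(0,\rho)\frac{d\rho}{\rho^2}=\frac{\E[1-m_r(1+rZ)]}{r^2}>0 .
\]
Integrating over $r>0$ shows that $c_0=-\int_0^\infty\partial_y\Phi(0,\rho)\,d\rho/\rho$ is positive. Moreover, as $N\to\infty$,
\[
\Av\sum_{l=1}^N\partial_y\Phi(0,e^l\rho)=\frac1N\sum_{l=1}^N\int_{e^{l-N}}^{e^l}\partial_y\Phi(0,\rho)\frac{d\rho}\rho\longrightarrow-c_0 .
\]
For large $N$, Taylor's formula now gives $\Gain(a,v)\le-\frac12c_0\sqrt{n/N}\,\E\tau+CT^2$. Take $n$ to be a large constant multiple of $N$.
\end{proof}

Proposition~\ref{prop:lower} is consistent with the finding that LID detectors with a fixed neighborhood size can be evaded \cite{athalye}.

Our results have several limitations. They concern population quantities, in the Euclidean space in which the perturbation is applied. Theorems~\ref{thm:main} and~\ref{thm:converse} use the Gaussian window, and we do not prove them for the nearest neighbor estimator. They bound an average shift of the statistic rather than the error rate of a threshold test. Finally, we have not optimized $C_0$ or the exponent $1/8$, and the resulting number of scales is too large to certify a deployed detector.

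\section{Conclusions}
We have shown that the rise of LID under perturbation does not depend on a manifold model. For any distribution with bounded support, the increase averaged over scales has a lower bound that grows with the size of the perturbation. The bound depends on the direction through a single matrix whose trace is the benign dimensionality. An adaptive attacker can reverse the effect over a number of scales proportional to the intrinsic dimensionality, but not over substantially more. Over sufficiently many scales, an attack that leaves the mean dimensionality unchanged cannot be noticed by any detector of the same resolution. A corresponding finite-sample guarantee for nearest neighbor estimators remains open.

\begin{thebibliography}{99}\small
\bibitem{am} G. Alberti and A. Marchese. On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. \emph{Geom. Funct. Anal.} 26, 2016.
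\bibitem{ams15} L. Amsaleg et al. Estimating local intrinsic dimensionality. \emph{KDD}, 2015.
\bibitem{ams21} L. Amsaleg et al. High intrinsic dimensionality facilitates adversarial attack: Theoretical evidence. \emph{IEEE Trans. Inf. Forensics Secur.} 16, 2021.
\bibitem{athalye} A. Athalye, N. Carlini and D. Wagner. Obfuscated gradients give a false sense of security. \emph{ICML}, 2018.
\bibitem{blachman} N. Blachman. The convolution inequality for entropy powers. \emph{IEEE Trans. Inf. Theory} 11, 1965.
\bibitem{eam} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory} 68, 2022.
\bibitem{gill} R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.
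\bibitem{geodetect} A. Hasanebrahimi, H. Huang, C. Leckie, J. Bailey and S. Erfani. GeoDetect: Geometric adversarial detection for VLPs. arXiv:2607.14737, 2026.
\bibitem{hochman} M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy in $\R^d$. arXiv:1503.09043, 2015.
\bibitem{hs} M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. \emph{Ann. of Math.} 175, 2012.
\bibitem{houle} M. E. Houle. Local intrinsic dimensionality I: An extreme-value-theoretic foundation for similarity applications. \emph{SISAP}, 2017.
\bibitem{kamkari} H. Kamkari et al. A geometric view of data complexity: Efficient local intrinsic dimension estimation with diffusion models. \emph{NeurIPS}, 2024.
\bibitem{kong} X. Kong, R. Brekelmans and G. Ver Steeg. Information-theoretic diffusion. \emph{ICLR}, 2023.
\bibitem{langford} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. \emph{NIPS}, 2002.
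\bibitem{leung} K. K. Leung, R. Hosseinzadeh and G. Loaiza-Ganem. On convolutions, intrinsic dimension, and diffusion models. \emph{TMLR}, 2025.
\bibitem{ma} X. Ma et al. Characterizing adversarial subspaces using local intrinsic dimensionality. \emph{ICLR}, 2018.
\bibitem{verdu} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{source} S. Weerasinghe, T. Alpcan, S. M. Erfani, C. Leckie and B. I. P. Rubinstein. Local intrinsic dimensionality signals adversarial perturbations. arXiv:2109.11803, 2021.
\bibitem{wu} Y. Wu and S. Verd\'u. MMSE dimension. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{yeats} E. Yeats et al. A connection between score matching and local intrinsic dimension. arXiv:2510.12975, 2025.
\bibitem{zhang} S. Zhang et al. Detecting adversarial data by probing multiple perturbations using expected perturbation score. arXiv:2305.16035, 2023.
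\end{thebibliography}

\end{document}
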